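# Which Latent Variables Does a Partial Perturbation Screen Identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-cell screen, $d_\nu$ latent causal variables respond to perturbations, while $d_\iota$ others may influence them but are never perturbed. For a linear Gaussian model of this kind under nonlinear mixing, Jiang et al. (2026a) state that $2d_\nu$ diverse perturbations and exact alignment of paired cells identify both blocks. We show that both of their conclusions fail under the hypotheses as written, and we replace the statement by necessary and sufficient conditions. Our setting allows hard and soft perturbations that each shift the mean of one unknown target. We determine all identifiable linear functions of the latent variables, with no alignment, diversity or genericity assumption. A counting rule gives the answer, apart from one boundary case, which is decided by whether the likelihood ratios have a closed level curve. Let $r$ be the rank of the influence of the invariant block. Without alignment, $d_\nu+r\le 2d_\nu$ hard perturbations suffice for the responsive block, and fewer do not when $r<d_\iota$. With alignment, $d_\nu$ suffice, and the invariant block is linearly identifiable exactly when $r\ge d_\iota-1$.

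## 1 Introduction

Most identifiability theorems for interventional causal representation learning ask for an intervention on every latent variable (Squires et al., 2023; Buchholz et al., 2023; von Kügelgen et al., 2023). Genetic screens rarely provide this. Jiang et al. (2026a) therefore split the latent state into an invariant and a responsive block, and use an alignment condition to make up for the missing interventions. App. A discusses other approaches.

**The Existing Guarantee (Sec. 2).** Their condition requires pairs of cells with exactly the same background state, which destructive assays do not supply. Even with such pairs, two ambiguities survive their hypotheses.

**Surplus and Rigidity (Sec. 3).** We compare the number of perturbations acting on a set of nodes with the dimension spanned by the mechanisms of those nodes. The largest set maximizing the difference tells us what is identifiable.

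**Contributions.** First, we classify the identifiable variables without alignment, at every parameter value of the single-target model (Theorem 1). Second, we determine what alignment adds. This includes an exact criterion for the invariant block that also covers perturbations changing all mechanisms at once (Theorem 2). Third, we derive sharp perturbation counts (Corollary 1). Among them is a family in which $d-1$ perturbations identify all $d$ latent variables.

## 2 The Existing Guarantee and Its Obstructions

### 2.1 The Latent Causal Model

Let $u=0$ be the control and $u=1,\dots,K$ the perturbations. The latent state is $z=(z_\iota,z_\nu)\in\mathbb R^d$, where $d=d_\iota+d_\nu$ and $d_\iota,d_\nu\ge1$. The block $z_\iota$ has the same nondegenerate Gaussian law in every environment, and

$$z_\nu=\lambda_{\nu\iota}(u)z_\iota+\lambda_{\nu\nu}(u)z_\nu+n_\nu,\qquad n_\nu\sim\mathcal N\big(\mu_\nu(u),\operatorname{diag}\beta_\nu(u)\big),\qquad x=g(z). \tag{1}$$

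Here $\lambda_{\nu\nu}(u)$ is strictly lower triangular, $\beta_\nu(u)>0$, and $n_\nu$ is independent of $z_\iota$. Write $\mathbb P_u$ and $p_u$ for the law and density of $z$. Let $r$ be the rank of the matrix obtained by stacking $\lambda_{\nu\iota}(0),\dots,\lambda_{\nu\iota}(K)$ vertically.

A *competitor* is a second model of this form, marked by hats, with the same law of $x$ in every environment. Put $\hat z=\hat g^{-1}(x)$. The two desired conclusions are:

- **(C1)** $z_\nu=\mathbf P\hat z_\nu+c_\nu$, with $\mathbf P$ a scaled permutation matrix.
- **(C2)** $z_\iota=\mathbf A\hat z_\iota+c_\iota$, with $\mathbf A$ invertible.

### 2.2 Two Obstructions

Theorem 1 of Jiang et al. (2026a) asserts (C1) and (C2) under four hypotheses.

- **(i)** The map $g$ is smooth and invertible.
- **(ii)** The changes of $(\mu_\nu/\beta_\nu,\,-1/(2\beta_\nu))$ relative to the control span $\mathbb R^{2d_\nu}$.
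- **(iii)** The estimate $\hat z_\iota$ agrees almost surely on pairs of cells that share $z_\iota$ and have independent responsive noise.
- **(iv)** For each responsive node $i$, all incoming weights vanish in some environment $u_i$.

By conditional independence, full support and continuity, (iii) says that $\hat z_\iota$ is a function of $z_\iota$ alone. We call such a competitor *aligned*.

**Proposition 1.** *Let a model satisfy (i), (ii) and (iv). If $d_\nu\ge2$, some aligned competitor satisfying these hypotheses violates (C1). If $r\le d_\iota-2$, some such competitor violates (C2).*

The proof is in App. F. The first failure arises because (iv) lets $u_i$ alter every other mechanism, so some restriction on the perturbations is unavoidable. In their appendix, Jiang et al. interpret $u_i$ as a hard intervention on node $i$. We make that reading explicit.

## 3 Surplus and Rigidity

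Suppose each perturbation $u$ changes the equation of a single responsive node $\tau(u)$. For $S\subseteq[d_\nu]$, let $K(S)$ count the perturbations with target in $S$. Let $E_S$ be the span of the linear forms

$$z_{\nu,i}-[\lambda_{\nu\iota}(u)z_\iota+\lambda_{\nu\nu}(u)z_\nu]_i,\qquad i\in S,\quad 0\le u\le K.$$

The *surplus* of $S$ is

$$\delta(S)=K(S)-\dim E_S .$$

Since $\dim E_S$ is submodular, the maximizers of $\delta$ are closed under union. Let $S^*$ be the largest maximizer, possibly empty, and put

$$U=E_{S^*},\qquad m=d-K+\delta(S^*).$$

Maximality gives the expansion property

$$\dim(U+E_S)-\dim U\ge K(S)+1\qquad\text{for }\emptyset\ne S\subseteq[d_\nu]\setminus S^*. \tag{2}$$

Let $\Phi:\mathbb R^d\to\mathbb R^{d-m}$ list a basis of $U$, followed by the functions $\log(p_u/p_0)$ with $\tau(u)\notin S^*$. By (2), $m\ge0$, with equality exactly when $U$ contains every linear form.

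When $m=1$, a *closed level curve* is a compact connected component of a level set of $\Phi$ along which $D\Phi$ is surjective. We call the model **rigid** if $m=0$, or if $m=1$ and there is no closed level curve.

## 4 An Exact Identifiability Theory

**Theorem 1 (Identifiability without Alignment).** *Suppose the true model and its competitors satisfy the following conditions.*

- **(A1) Smooth Mixing:** *$g$ is a smooth diffeomorphism onto the observation manifold $\mathcal X$.*
- **(A2) Single Targets:** *Each perturbation changes the equation of one responsive node and changes the mean of that node. It may change the node's weights and noise variance arbitrarily. Distinct perturbations have distinct laws.*
- **(A3) Hard Coverage of the Responsive Block:** *The perturbations in a given set $\mathcal H$ are hard, that is, they remove all incoming weights of their targets. Every responsive node is the target of one of them.*

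*Competitors share $\mathcal X$ and $\mathcal H$, but choose their own block dimensions, causal order and targets. Then:*

1. *Every competitor has the true block dimensions. There is a map $T\hat z=(\mathbf A\hat z_\iota+c_\iota,\ \mathbf P\hat z_\nu+c_\nu)$, with $\mathbf A$ invertible and $\mathbf P$ a scaled permutation, such that*
$$\ell(z)=\ell(T\hat z)\qquad\text{for all }\ell\in U.$$
*Moreover, $z_{\nu,i}\in U$ if and only if $i\in S^*$.*
2. *If the model is rigid, $T$ can be chosen so that $z=T\hat z$.*
3. *If the model is not rigid, then for every linear form $\ell\notin U$ there is a competitor for which $\ell(z)$ is not a function of any single linear form in $\hat z$. At least one coordinate of $z_\iota$ lies outside $U$.*

*Consequently, (C1) holds for all competitors if and only if $S^*=[d_\nu]$ or the model is rigid. (C2) holds for all competitors if and only if the model is rigid.*

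*Proof.* See App. E. App. D discusses the assumptions. ∎

Parts 1 and 2 remain true when arbitrary further environments are observed, since these only remove competitors.

**Theorem 2 (Identifiability with Alignment).** *Allow arbitrary environments in (1), assume (A1), and consider only aligned competitors. Consider two settings.*

- **(a)** *A given subcollection of the perturbations satisfies (A2) and (A3) in both models.*
- **(b)** *The block dimensions agree and the true model satisfies (iv). For some $u$, the matrix $\Sigma_0\Sigma_u^{-1}$ has distinct eigenvalues, where $\Sigma_u=\operatorname{Cov}_u(z_\nu\mid z_\iota)$.*

*In setting (a), (C1) holds. In either setting, every $\lambda_{\nu\iota}(u)z_\iota$ is an affine function of $\hat z_\iota$, and (C2) holds for all aligned competitors if and only if $r\ge d_\iota-1$.*

**Corollary 1 (Perturbation Counts).** *Assume (A1)–(A3), without alignment.*

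1. *If $r<d_\iota$, then (C1) holds for all competitors if and only if $S^*=[d_\nu]$. This requires $K\ge d_\nu+r$.*
2. *Suppose all perturbations are hard, so that $r=\operatorname{rank}\lambda_{\nu\iota}(0)\le d_\nu$. Then (C1) holds whenever the rows of $\lambda_{\nu\iota}(0)$ at nodes perturbed at least twice span its row space. Hence $d_\nu+r$ suitably placed perturbations suffice.*
3. *Suppose $d_\iota=1$ and each responsive node receives exactly one perturbation, which is hard and keeps the noise variance. Then the model is rigid, so $d-1$ perturbations give (C1) and (C2).*

*Proof of both statements.* See App. F. ∎

**Discussion.** Under (A2), hypothesis (ii) forces at least two perturbations per node. For hard perturbations, Corollary 1(2) therefore gives (C1) with the alignment hypothesis (iii) deleted. Theorem 2 gives (C1) with (ii) deleted, using $d_\nu$ perturbations in place of $2d_\nu$. When $r<d_\iota$, alignment is thus worth exactly $r$ hard perturbations. Linear recovery of the invariant block depends on its influence on the responsive block, which none of (i)–(iv) bounds from below.

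## 5 Worked Examples

From here on write $s=z_\iota$ and $y=z_\nu$. All perturbations in this section are hard.

**One Perturbation per Node.** Here $-\delta(S)$ is the rank of the control weights entering $S$ from outside. So $S^*$ consists of the nodes with no invariant ancestor, and $m=d_\iota$. If $d_\iota\ge2$, no other responsive node is identifiable without alignment.

**Recovery from Downstream.** Let $d_\iota\ge3$ and

$$y_1=s_1+n_1,\quad y_2=s_1+n_2,\quad y_3=y_1+y_2+n_3,\quad y_4=s_2+y_3+n_4.$$

Perturb node 3 twice and the others once. Then $S^*=\{1,2,3\}$ and $m=d_\iota-1$. The identifiable forms are exactly the combinations of $s_1,y_1,y_2,y_3$. One repeated perturbation recovers two upstream variables and their never-perturbed common cause.

**Both Sides of the Boundary.** Let $d_\iota=1$, $s\sim\mathcal N(0,1)$, and $y_i=s+n_i$ with $n_i\sim\mathcal N(0,\beta)$ for $i=1,2$. Perturb $y_1$ to $\mathcal N(-1,1)$ and $y_2$ to $\mathcal N(-5,1)$. Then $U=0$ and $m=1$.

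For $\beta=1$, all three variables are identifiable by Corollary 1(3). For $\beta=2$, put $f_1=s+1$, $f_2=s+5$ and $X_i=(y_i-s)/\sqrt2+\sqrt2f_i$. The log-likelihood ratios are affine functions of $X_i^2-f_i^2$. The part of $\{X_i^2-f_i^2=-1,\ i=1,2\}$ with $-4\le s\le-2$ is a closed level curve. Hence no nonzero linear form is identifiable.

## 6 Conclusion

For single-target, mean-shifting screens, surplus and rigidity determine exactly which latent variables can be recovered. Alignment can be replaced by a computable number of repeated perturbations. Even with alignment, linear recovery of the invariant block requires that all its directions, except at most one, influence the responsive block.

# Appendix

## A Related Work

**Full Intervention Coverage.** The closest earlier theorem is that of Buchholz et al. (2023), which extends Squires et al. (2023) to nonlinear mixing. It identifies a linear Gaussian model when all $d$ nodes are intervened on. They also show that $d-2$ interventions do not suffice for linear identifiability, leaving a gap of one. Sec. 5 shows that in our model both outcomes occur at $d-1$.

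We take from their work the idea of studying log-likelihood ratios as quadratics of rank at most two. Conclusion (C1) in Theorem 2(a) is close to a conditional version of their theorem. The use of two hard interventions to isolate a node is due to von Kügelgen et al. (2023) and Varıcı et al. (2024).

**Partial Coverage.** Li et al. (2024) give graphical criteria for disentanglement under confounding when the latent graph is given. Acartürk et al. (2026) recover an ancestrally closed intervened block, which excludes invariant parents. Xu and Zhang (2026) recover a block-level order under linear mixing, also by comparing intervention counts with dimensions. Theorem 1 treats an unknown graph, nonlinear mixing and invariant parents together, and it includes a converse.

**General Environments and Alignment.** Liu et al. (2026) and Ng et al. (2026) rely on sufficient variability across environments. Lee et al. (2026) need only logarithmically many environments under linear mixing. Block identification from pairs goes back to von Kügelgen et al. (2021). Jiang et al. (2026b) carry the two-block model over to dynamics.

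**Tools.** The law of the likelihood ratios is the classical invariant of a statistical experiment (Le Cam, 1986). Measure-preserving rotations and flows are standard sources of non-identifiability (Hyvärinen and Pajunen, 1999; Buchholz et al., 2023). Lemma C.5 uses the averaging argument of Cartan and Bochner (see Bochner, 1945).

## B Limitations

All results concern population distributions and linear Gaussian mechanisms. Assumptions (A2)–(A3) are stronger than the literal hypothesis (iv). Proposition 1 shows that some strengthening is needed, but others are possible. Perturbations with several targets may be present in all our positive results, but we treat them exactly only for the invariant block under alignment.

## C Lemmas

Lemmas C.2–C.7 concern the setting of Theorem 1. After affine changes of the invariant blocks, assume $s,\hat s\sim\mathcal N(0,I)$. Spans and linear independence of affine functions refer to their linear parts.

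The *residual* of node $i$ in environment $u$ is the affine function

$$\big(y_i-[\lambda_{\nu\iota}(u)s+\lambda_{\nu\nu}(u)y]_i-\mu_{\nu,i}(u)\big)\big/\sqrt{\beta_{\nu,i}(u)}.$$

Write $\epsilon_i$ for the control residual, and $w_u$ for the residual of the target of $u$ in environment $u$. The coordinates $\xi=(s,\epsilon)$ are standard Gaussian under $\mathbb P_0$. For $i=\tau(u)$,

$$w_u=\kappa_u\epsilon_i+f_u,\qquad \frac{p_u}{p_0}=\kappa_ue^{-Q_u/2},\qquad Q_u=w_u^2-\epsilon_i^2, \tag{3}$$

where $\kappa_u=\sqrt{\beta_{\nu,i}(0)/\beta_{\nu,i}(u)}$ and $f_u$ is affine in $(s,\epsilon_{<i})$. Under $\mathbb P_u$, the vector $\xi$ with $\epsilon_i$ replaced by $w_u$ is standard Gaussian.

Moments without a subscript are taken under $\mathbb P_0$. Put $a_u=\mathbb Ef_u$ and $\sigma_u^2=\operatorname{Var}f_u$. Since $\mathbb E_u\epsilon_i=-a_u/\kappa_u$, the mean shift in (A2) says that $a_u\ne0$. A perturbation does not affect earlier nodes, so

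$$\tau(u)<\tau(v)\ \Longrightarrow\ Q_u\text{ has the same law under }\mathbb P_v\text{ and }\mathbb P_0. \tag{4}$$

**Lemma C.1 (Gaussian Quadratics).** *Let $Y=c+b^\top\eta+\frac12\eta^\top A\eta$, with $\eta$ standard Gaussian and $A$ symmetric. The law of $Y$, known up to translation, determines the nonzero eigenvalues of $A$ with their multiplicities. It also determines the squared length of the projection of $b$ on each eigenspace, including the kernel.*

*In particular, for jointly Gaussian $(\epsilon,w)$, the law of $w^2-\epsilon^2$ determines*

$$\operatorname{Var}w-\operatorname{Var}\epsilon,\qquad \det\operatorname{Cov}(\epsilon,w),\qquad(\mathbb Ew)^2-(\mathbb E\epsilon)^2, \tag{5}$$

*where the determinant is that of the $2\times2$ covariance matrix. The first two quantities need the law only up to translation.*

*Proof.* In an eigenbasis of $A$, for small $t$,

$$\log\mathbb Ee^{-tY}=-ct-\frac12\sum_j\log(1+t\alpha_j)+\frac12\sum_j\frac{t^2b_j^2}{1+t\alpha_j}.$$

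The derivative is rational, and translating $Y$ changes it by a constant. Its residue at $-1/\alpha$ is $-\frac12$ times the multiplicity of $\alpha$. The double-pole coefficient there gives $\sum_{\alpha_j=\alpha}b_j^2$. The coefficient of $t$ at infinity gives this sum for $\alpha=0$.

For $Y=(w^2-\epsilon^2)/2$,

$$\det(I+tA)=1+t(\operatorname{Var}w-\operatorname{Var}\epsilon)-t^2\det\operatorname{Cov}(\epsilon,w).$$

The third quantity in (5) then follows from $\mathbb EY$. ∎

Fix a competitor, and call a quantity *shared* if it is the same in both models. Likelihood ratios are shared as functions of $x$. By (3) and Lemma C.1, $\sigma_u^2$ and $\kappa_u^2+\sigma_u^2-1$ are shared. Hence so are $\kappa_u$, the function $Q_u$ of $x$, and $a_u^2$.

For $t\in[0,1]$, let $\mathbb E_{u,t}$ denote expectation under the Gaussian law proportional to $p_0^{1-t}p_u^t$. Its image in $\mathcal X$ is shared. Put

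$$\Delta_u(t)=1+(\kappa_u^2-1)t+\sigma_u^2t(1-t)>0.$$

For every affine $\ell$, with $i=\tau(u)$,

$$\mathbb E_{u,t}\ell=\mathbb E\ell-\frac{a_ut}{\Delta_u(t)}\Big[\kappa_u\operatorname{Cov}(\ell,\epsilon_i)+(1-t)\operatorname{Cov}(\ell,f_u)\Big]. \tag{6}$$

Indeed, the point defined by (6) has $\epsilon_i=-a_u\kappa_ut/\Delta_u$ and $w_u=a_u(1-t)/\Delta_u$. It therefore solves the equation of the mode, $\xi+t(w_u\nabla w_u-\epsilon_i\nabla\epsilon_i)=0$.

By Lemma C.1, the following function is shared for all perturbations $u,v$:

$$M_{uv}(t)=(\mathbb E_{u,t}w_v)^2-(\mathbb E_{u,t}\epsilon_{\tau(v)})^2. \tag{7}$$

**Lemma C.2 (Grouping by Target).** *$\tau(u)=\tau(v)$ if and only if $\hat\tau(u)=\hat\tau(v)$.*

*Proof.* Suppose not. By symmetry we may assume $\tau(u)=\tau(v)=i$ and $\hat\tau(u)<\hat\tau(v)$. Drop the index $u$ from $a,\kappa,\sigma,f,\Delta$, and put

$$k=\kappa^2-1,\qquad b=a_v/\kappa_v\neq0,\qquad\gamma=\operatorname{Cov}(f,f_v)/\kappa_v.$$

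Under $\mathbb P_v$, the law of $f$ is unchanged. The variable $\epsilon_i$ has mean $-b$, covariance $-\gamma$ with $f$, and some variance $V$. By (4) in the competitor, the quantities (5) for $(\epsilon_i,w_u)$ agree under $\mathbb P_v$ and $\mathbb P_0$. This gives

$$k(V-1)=2\kappa\gamma,\qquad (V-1)\sigma^2=\gamma^2,\qquad kb=2\kappa a.$$

Thus $V-1=\gamma b/a$, and so $a\gamma/b\in\{0,\sigma^2\}$.

By (6) in the true model,

$$\frac{\Delta^2M_{uv}}{a_v^2}=(\Pi-ct)(\Pi+ct),\qquad \Pi=\Delta-\frac{at}{b}\big[\kappa+(1-t)\gamma\big],\qquad c=\frac{a\kappa}{a_v}\ne0.$$

We have $\Pi(0)=1$, and the coefficient of $t^2$ in $\Pi$ is $a\gamma/b-\sigma^2\le0$.

In the competitor, (6) makes the second term of (7) vanish. So $\Delta^2M_{uv}$ is the square of a polynomial. The factors $\Pi\pm ct$ are coprime and equal $1$ at $t=0$, so each has the form $(1+e_\pm t)^2$ with $e_\pm$ real. The sign of the $t^2$ coefficient forces $e_\pm=0$. Then $c=0$, a contradiction. ∎

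Let $\mathcal G$ be the group of smooth diffeomorphisms of $\mathbb R^d$ that preserve every $\mathbb P_u$. Equivalently, they preserve $\mathbb P_0$ and every $Q_u$.

**Lemma C.3 (Reduction to Symmetries).** *The block dimensions agree, and $T\circ\hat g^{-1}\circ g\in\mathcal G$ for some $T$ of the form in Theorem 1.*

*Proof.* Lemma C.2 and (A3) match the responsive nodes bijectively. Both total dimensions equal $\dim\mathcal X$, so the block dimensions agree. Relabel the competitor's nodes so that the targets agree. Its causal order may then differ from the true one. We show that, after sign changes, all first and second moments of the residuals are shared.

**Step 1: Equal targets.** If $\tau(u)=\tau(v)$, then $Q_v-Q_u=w_v^2-w_u^2$ and

$$w_v=\frac{\kappa_v}{\kappa_u}w_u+\kappa_v\Big(\frac{f_v}{\kappa_v}-\frac{f_u}{\kappa_u}\Big).$$

Lemma C.1 under $\mathbb P_u$ shows that the variance and squared mean of the bracket are shared. Hence $\operatorname{Cov}(f_u,f_v)$ and $a_ua_v$ are shared. Replacing $\hat y_i$ by $-\hat y_i$ where necessary gives $\hat a_u=a_u$ for all $u$. All moments within a node now agree.

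**Step 2: Distinct targets.** Let $i=\tau(u)\neq j=\tau(v)$. Put $\alpha_{uv}=\operatorname{Cov}(\epsilon_i,w_v)$ and $\alpha_{vu}=\operatorname{Cov}(\epsilon_j,w_u)$.

Suppose $\alpha_{vu}=\hat\alpha_{vu}=0$. By (6), $M_{uv}=(\mathbb E_{u,t}w_v)^2$ in both models. The rational function $\mathbb E_{u,t}w_v$ equals $a_v\ne0$ at $t=0$, so it is itself shared. By (6), $\alpha_{uv}$ and $\operatorname{Cov}(f_u,w_v)$ are shared. These give all covariances between $(\epsilon_i,w_u)$ and $(\epsilon_j,w_v)$. The case $\alpha_{uv}=\hat\alpha_{uv}=0$ is symmetric.

**Step 3: One of these two cases holds.** Suppose neither holds, and let $i$ precede $j$ in the true model. Then $\alpha_{vu}=0$, so $\hat\alpha_{vu}\ne0$ and $j$ precedes $i$ in the competitor. Hence $\hat\alpha_{uv}=0$, and so $\alpha_{uv}\ne0$.

By (4) in the competitor and (5) in the true model, $f_v$ has variance $\sigma_v^2$ and mean $\pm a_v$ under $\mathbb P_u$. Write $f_v=\alpha w_u+\psi$ with $\alpha=\alpha_{uv}/\kappa_u\neq0$. In the coordinates $\xi$, the function $\psi$ does not involve $\epsilon_i$. So $\psi$ has the same law under $\mathbb P_u$ and $\mathbb P_0$, and is independent of $w_u$ under $\mathbb P_u$.

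It follows that $\mathbb E_uf_v=a_v-\alpha a_u$, which forces $\alpha=2a_v/a_u$. Computing the variance of $f_v$ in the two environments gives

$$\sigma_v^2=\alpha^2+\operatorname{Var}\psi=\alpha^2\kappa_u^2+\operatorname{Var}(\psi+\alpha f_u).$$

The triangle inequality for standard deviations yields $|\alpha|\sigma_u<2\sigma_v$, that is,

$$|a_v|\sigma_u<|a_u|\sigma_v.$$

Exchanging the two models, and $u$ with $v$, gives the opposite strict inequality. This is a contradiction.

**Step 4: Construction of $T$.** Write $w_u=a_u+c_u^\top\epsilon+b_u^\top s$. We have shown that $a_u$, $c_u$ and all products $b_u^\top b_v$ are shared. After an orthogonal change of $\hat s$, the vectors $b_u$ are shared too.

Let $T$ be the affine map with $\xi\circ T=\hat\xi$. Then $w_u\circ T=\hat w_u$, so by (3) $T$ maps $\hat{\mathbb P}_u$ to $\mathbb P_u$ for every $u$. Also $s\circ T=\hat s$. For $u\in\mathcal H$ with target $i$, the identity $w_u\circ T=\hat w_u$ says that $y_i\circ T$ is an affine function of $\hat y_i$ alone. Thus $T$ has the required form. ∎

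**Lemma C.4 (Invariant Half-Spaces).** *Let $h\in\mathcal G$ and $i=\tau(u)$.*

1. *If $\ell$ is affine, $\mathbb E\ell\ne0$ and $\ell^2\circ h=\ell^2$, then $\ell\circ h=\ell$.*
2. *If $f_u\circ h=f_u$, then $\epsilon_i\circ h=\epsilon_i$.*
3. *For every $S$, the space $E_S$ is spanned by affine functions $\ell$ with $h(\{\ell>0\})=\{\ell>0\}$.*

*Proof.* (1) The constant case is trivial. Otherwise $h$ permutes the two components of $\{\ell\ne0\}$. They have different probabilities, so it preserves each.

(2) Drop the indices and put $k=\kappa^2-1$. If $k=0$, then $Q=2f\epsilon+f^2$, and $f\ne0$ on a dense set. If $k\ne0$, then $kQ+f^2=(k\epsilon+\kappa f)^2$, and part 1 applies to $k\epsilon+\kappa f$.

(3) It suffices to treat the span of $\epsilon_i$ and $w_u$ for each $u$. If $f$ is constant, this span is that of $\epsilon$, and part 2 applies.

Otherwise $\{Q>0\}$ has the two components $\{\pm w>|\epsilon|\}$. By symmetry of $\epsilon$,

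$$\mathbb P_0(\pm w>|\epsilon|)=\mathbb P_0(\pm f>|\epsilon|-\kappa\epsilon).$$

The variables $f$ and $-f$ are nondegenerate Gaussians, independent of $\epsilon$, with equal variances and different means. So these two probabilities differ, and $h$ preserves each component.

The same argument under $\mathbb P_u$, using $\epsilon=w/\kappa-f/\kappa$, applies to the two components of $\{Q<0\}$. Thus $h$ preserves all four sectors cut out by $w+\epsilon$ and $w-\epsilon$. Each half-space $\{w\pm\epsilon>0\}$ is the interior of the closure of two sectors, so it is preserved too. ∎

**Lemma C.5 (Finite Order).** *Let $h$ be a diffeomorphism of $\mathbb R^n$ with $h^N=\mathrm{id}$ for some $N\ge1$. If $h$ preserves $n$ open half-spaces with independent normals, then $h=\mathrm{id}$.*

*Proof.* Choose affine coordinates in which the half-spaces are $\{\zeta_j>0\}$. Then $h$ preserves each coordinate hyperplane and its two sides. So $h(0)=0$, and $Dh(0)$ is diagonal with positive entries. Finite order gives $Dh(0)=I$.

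The set of fixed points at which $Dh=I$ is therefore closed and nonempty. At such a point, $\Psi=\sum_{j=0}^{N-1}h^j$ has derivative $NI$, so it is locally injective. Since $\Psi\circ h=\Psi$, the map $h$ is the identity nearby. The set is thus also open, and equals $\mathbb R^n$. ∎

Let $\mathcal R_i=\{\epsilon_i\}\cup\{w_u:\tau(u)=i\}$. This set consists of $K(\{i\})+1$ distinct affine functions, and it spans $E_{\{i\}}$.

**Lemma C.6 (From Linear to Functional Independence).** *For each node choose $I_i\subsetneq\mathcal R_i$ and $\rho_i\in\mathcal R_i\setminus I_i$. Suppose that the members of all the $I_i$, together with linear forms $\ell_1,\dots,\ell_n$, are linearly independent. Then $\ell_1,\dots,\ell_n$ and the functions $\rho^2-\rho_i^2$, for $\rho\in I_i$ and $i\in[d_\nu]$, have independent differentials on a dense open set.*

*Proof.* Put

$$W_i=\bigwedge_{\rho\in I_i}(\rho\,d\rho-\rho_i\,d\rho_i),\qquad \omega_i=\bigwedge_{\rho\in I_i}d\rho .$$

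The form $\omega_i$ is constant, and $W_i$ depends only on $(s,y_{\le i})$. We claim that for a dense set of values of $(s,y_{<i})$, some $y_i$ makes $W_i$ a nonzero multiple of $\omega_i$.

- If no $\rho\in I_i$ is a multiple of $\rho_i$ as an affine function, choose $y_i$ so that $\rho_i=0$. Each $\rho\in I_i$ then becomes a nonzero affine function of $(s,y_{<i})$, and $W_i=(\prod\rho)\,\omega_i$.
- Otherwise $\rho_i=c\rho'$ for some $\rho'\in I_i$. The residuals are distinct and have positive coefficients on $y_i$, so $c>0$ and $c\ne1$. Then $W_i=(1-c^2)(\prod\rho)\,\omega_i$, and almost every $y_i$ works.

Now let

$$\Omega_i=W_1\wedge\dots\wedge W_i\wedge\omega_{i+1}\wedge\dots\wedge\omega_{d_\nu}\wedge d\ell_1\wedge\dots\wedge d\ell_n.$$

By the claim and continuity, $\Omega_i\equiv0$ implies $\Omega_{i-1}\equiv0$. Since $\Omega_0\ne0$, the polynomial form $\Omega_{d_\nu}$ is not identically zero. ∎

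We use Rado's theorem in its defect form (Rado, 1942; Perfect, 1969). For a finite family $(X_u)_{u\in J}$ of finite sets of vectors, the largest number of independent vectors obtainable by choosing at most one from each $X_u$ is

$$\min_{J'\subseteq J}\Big(\dim\operatorname{span}\bigcup_{u\in J'}X_u+|J\setminus J'|\Big).$$

**Lemma C.7 (Ranks).**

1. *There are $\dim U$ linear combinations of the $Q_u$ with $\tau(u)\in S^*$ whose differentials are independent on a dense open set.*
2. *For every linear form $\ell\notin U$, the map $(\Phi,\ell)$ is a submersion on a dense open set.*

*Proof.* Take $X_u=\mathcal R_{\tau(u)}$.

(1) Let $J=\tau^{-1}(S^*)$. If $J'$ has target set $S$, its term in the minimum is at least $K(S^*)-\delta(S)\ge\dim U$. So $U$ has a basis using at most $K(\{i\})$ members of each $\mathcal R_i$ with $i\in S^*$. Apply Lemma C.6, noting that each $\rho^2-\rho_i^2$ is a combination of the $Q_u$ with target $i$.

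(2) Let $J$ consist of the other perturbations, and work modulo $U+\mathbb R\ell$. By (2), a nonempty $J'$ with target set $S$ spans dimension at least $K(S)\ge|J'|$. So we can choose exactly $K(\{i\})$ members of each $\mathcal R_i$ with $i\notin S^*$, jointly independent modulo $U+\mathbb R\ell$. Apply Lemma C.6 with $\ell$ and a basis of $U$. For each such $i$, the functions $\rho^2-\rho_i^2$ and the $Q_u$ with target $i$ are equally many and are linear combinations of each other. ∎

## D Justification of the Assumptions

**Mean Shifts.** Activation and knock-down are designed to move the mean of their target. The condition can be checked from the observed laws, because $a_u^2$ is determined by the law of a likelihood ratio.

It cannot be deleted. Let $y_i=s+n_i$ for $i=1,2$, with $s,n_1,n_2$ standard Gaussian. Perturb $y_1$ to $\mathcal N(0,1)$, and $y_2$ to $\mathcal N(1,1)$ and to $\mathcal N(2,1)$. Then $m=0$. However, the map

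$$(\hat s,\hat y_1)=\tfrac1{\sqrt5}\,(2y_1-s,\ 2s+y_1)$$

preserves the law of $(s,y_1)$ in every environment. With $\hat y_2=y_2$, it gives a model in which all three perturbations are still hard, and both conclusions fail.

**Knowing Which Perturbations Are Hard.** If $v$ is a soft perturbation of node $i$, replacing $y_i$ by $w_v$ makes $v$ hard. So the set $\mathcal H$ must be common to both models. The targets, and which perturbations share a target, need not be known.

## E Proof of Theorem 1

Fix a competitor and let $h=T\circ\hat g^{-1}\circ g\in\mathcal G$ be given by Lemma C.3. Thus $T\hat z=h(z)$.

**Step 1: The forms in $U$ are fixed.** Let $n=\dim U$, and assume $n>0$. Use linear coordinates $(\zeta,\zeta')$, where $\zeta$ is a basis of $U$. Lemma C.7(1) gives a map $R:\mathbb R^n\to\mathbb R^n$ of degree at most two with $\det DR\not\equiv0$ and

$$R(h_1(\zeta,\zeta'))=R(\zeta),\qquad h_1=\zeta\circ h.$$

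Since $h$ is a homeomorphism, $DR(h_1)$ is invertible on a dense set. Differentiating gives $\partial_{\zeta'}h_1=0$ there, and hence everywhere. The same holds for $h^{-1}$. So $h_1$ is a diffeomorphism of $\mathbb R^n$ with $R\circ h_1=R$.

The map $h_1$ permutes the nondegenerate solutions of each system $R=c$. By Bézout's theorem there are at most $2^n$ of them. Hence $h_1^{(2^n)!}$ is the identity on a dense set, and so everywhere. Lemmas C.4(3) and C.5 give $h_1=\mathrm{id}$.

By (A3), $y_i\in E_{\{i\}}$, so $y_i\in U$ for $i\in S^*$. For $i\notin S^*$, (2) says that the members of $\mathcal R_i$ are independent modulo $U$. One of them has linear part proportional to $y_i$, so $y_i\notin U$. This proves part 1.

**Step 2: Rigid models.** If $m=0$, Step 1 gives $h=\mathrm{id}$. Let $m=1$.

Suppose first that $S^*=[d_\nu]$. Then $U$ is spanned by $y$ and the entries of all $\lambda_{\nu\iota}(u)s$, and it has codimension one. Complete it by a standardized linear form $s'$ in $s$ orthogonal to those entries. Under $\mathbb P_0$, $s'$ is independent of the forms in $U$. On each line where these forms are constant, $h$ therefore acts as a diffeomorphism preserving $\mathcal N(0,1)$. Such a map is monotone, so it is $s'\mapsto\pm s'$. The sign is constant by continuity and can be absorbed into $\mathbf A$.

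Now suppose $S^*\ne[d_\nu]$. By (2), $E_{[d_\nu]}$ contains every linear form. By Lemmas C.4(3) and C.5, it suffices to show that $h$ has finite order.

A subset of $\mathbb R^d$ defined by polynomial equations of degree at most two has at most $N=2\cdot3^{d-1}$ components (Milnor, 1964). For a regular value $c$ of $\Phi$, rigidity implies that each component of $\Phi^{-1}(c)$ is diffeomorphic to $\mathbb R$. Give this level set the measure

$$\mu_c=\frac{p_0}{\sqrt{\det(D\Phi\,D\Phi^\top)}}\;d(\text{length}),$$

which is the quotient of the density $p_0|dz|$ by $|d\Phi|$. Since $h$ preserves $\mathbb P_0$ and $\Phi$, it preserves $\mu_c$. By Sard's theorem and the coarea formula, almost every $c$ is regular and has $\mu_c$ finite.

For such $c$, the map $h^{2\cdot N!}$ sends each component to itself and preserves its orientation. It then preserves the strictly increasing distribution function of $\mu_c$ on that component, so it fixes every point. The union of these level sets is dense, because $\Phi$ is a submersion on a dense open set by Lemma C.7(2). Thus $h^{2\cdot N!}=\mathrm{id}$, which proves part 2.

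**Step 3: Non-rigid models.** Fix $\ell\notin U$. We construct a compactly supported smooth vector field $X$ with

$$\operatorname{div}(p_0X)=0,\qquad X\Phi=0,\qquad X\ell\not\equiv0. \tag{8}$$

We use the Piola identity: for a smooth map $G:\mathbb R^d\to\mathbb R^{d-1}$, the vector field $F\mapsto\det D(G,F)$ is divergence-free.

*Case $m\ge2$.* By Lemma C.7(2), choose a point at which $(\Phi,\ell)$ is a submersion. Complete it to local coordinates with linear forms $\ell_1,\dots,\ell_{m-1}$. Let $\chi$ be smooth, compactly supported and equal to $\ell_{m-1}$ near that point. Then

$$XF=p_0^{-1}\det D(\Phi,\ell_1,\dots,\ell_{m-2},\chi,F)$$

satisfies (8).

*Case $m=1$.* Let $C\subseteq\Phi^{-1}(c)$ be a closed level curve. It is compact and open in its level set. So it has a bounded open neighborhood $O$ with $c\notin\Phi(\partial O)$. Choose a smooth function $\theta$ equal to $1$ near $c$ and to $0$ near $\Phi(\partial O)$. Then $\chi=1_O\cdot(\theta\circ\Phi)$ is smooth, compactly supported and locally a function of $\Phi$. Hence

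$$XF=p_0^{-1}\chi\det D(\Phi,F)$$

satisfies the first two conditions in (8). Lemma C.7(2) gives the third.

In both cases the flow of $X$ preserves $\mathbb P_0$ and $\Phi$. Every $Q_u$ is a function of $\Phi$, so the flow lies in $\mathcal G$. At a small time it gives a map $h$ that is the identity outside a compact set and has $\ell\circ h\ne\ell$. Keep the latent parameters and set $\hat g=g\circ h^{-1}$. This is a competitor, with $\hat z=h(z)$.

Suppose $\ell=F\circ\ell'\circ h$ for a linear form $\ell'$ and some function $F$. Then $\ell=F\circ\ell'$ outside a compact set. Each level set of $\ell'$ is an affine space of positive dimension. On it, $\ell$ is constant outside a compact set, and hence constant. So $\ell=F\circ\ell'$ everywhere, which gives $\ell\circ h=\ell$, a contradiction.

Finally, suppose $U$ contained every coordinate of $s$. The first node $j\notin S^*$, if there were one, would satisfy $\dim(U+E_{\{j\}})\le\dim U+1$, contradicting (2). So $S^*=[d_\nu]$ and $m=0$, and the model would be rigid. This proves part 3. The two final equivalences follow from parts 1–3. ∎

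## F Proofs of Theorem 2, Corollary 1 and Proposition 1

### F.1 Proof of Theorem 2

Again take $s,\hat s\sim\mathcal N(0,I)$. The block dimensions agree, by Lemma C.3 in setting (a) and by assumption in setting (b).

Write $\hat s=\phi(s)$. The Jacobian of $\hat g^{-1}\circ g$ is block triangular, so $\phi$ is a surjective local diffeomorphism. Each set $\phi^{-1}(c)\times\mathbb R^{d_\nu}$ is homeomorphic to $\mathbb R^{d_\nu}$, hence connected. Thus the discrete set $\phi^{-1}(c)$ is a point, and $\phi$ is a diffeomorphism.

**Step 1: Setting (a).** Take $h$ from Lemma C.3, applied to the subcollection. Suppose inductively that $h$ fixes $\epsilon_j$ for all $j<i$. Then $h$ preserves the $\sigma$-field $\mathcal F$ generated by $(s,\epsilon_{<i})$. For $\tau(u)=i$, it therefore fixes

$$\mathbb E[Q_u\mid\mathcal F]=\kappa_u^2-1+f_u^2.$$

By Lemma C.4(1) and (2), it fixes $f_u$, $\epsilon_i$ and hence $w_u$. Taking $u\in\mathcal H$ shows that it fixes $y_i$. This proves (C1).

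For every environment put $B_u=(I-\lambda_{\nu\nu}(u))^{-1}\lambda_{\nu\iota}(u)$, so that $\mathbb E_u[y\mid s]=B_us+c_u$. Conditioning on $s$ is the same as conditioning on $\hat s$. By (C1), $B_us$ is therefore affine in $\hat s$.

**Step 2: Setting (b).** Write $y=B_0s+c_0+\Sigma_0^{1/2}\eta$. Up to an additive function of $s$,

$$-\log(p_u/p_0)=\tfrac12\eta^\top A_u\eta+b_u(s)^\top\eta,$$

where

$$A_u=\Sigma_0^{1/2}\Sigma_u^{-1}\Sigma_0^{1/2}-I,\qquad b_u(s)=-\Sigma_0^{1/2}\Sigma_u^{-1}\big[(B_u-B_0)s+c_u-c_0\big].$$

For $t\in\mathbb R^K$, put $A(t)=\sum t_uA_u$ and $b(t,s)=\sum t_ub_u(s)$. By hypothesis, $A(t)$ has distinct eigenvalues for $t$ in a nonempty open set. Fix such a $t$.

The control law of $\sum t_u\log(p_u/p_0)$ given $s$ equals the competitor's law given $\hat s=\phi(s)$. By Lemma C.1 and equality of dimensions, $\hat A(t)$ has the same spectrum as $A(t)$. For unit eigenvectors $v,\hat v$ with the same eigenvalue, the lemma also gives

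$$\big(v^\top b(t,s)\big)^2=\big(\hat v^\top\hat b(t,\phi(s))\big)^2\qquad\text{for all }s.$$

If the affine function $v^\top b(t,\cdot)$ is nonconstant, so is $\hat v^\top\hat b(t,\cdot)$. The homeomorphism $\phi$ then maps the two sides of the zero set of the first bijectively to those of the second. So the identity holds without the squares, up to one global sign.

Hence $b(t,s)$ is affine in $\hat s$. Varying $t$ shows that each $(B_u-B_0)s$ is affine in $\hat s$. By (iv), row $i$ of $B_{u_i}$ vanishes, so $B_0s$ is affine in $\hat s$ too. Thus every $B_us$ is.

**Step 3: The criterion.** In both settings, every $\lambda_{\nu\iota}(u)s$ is now affine in $\hat s$. Rotate $s$ so that the entries of these vectors span $s_1,\dots,s_r$. Comparing means and covariances gives $s_{\le r}=C\hat s$ with $CC^\top=I$. After a rotation of $\hat s$, the map $\phi$ fixes the first $r$ coordinates.

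If $r=d_\iota$, this is (C2). If $r=d_\iota-1$, then $\phi$ preserves $\mathcal N(0,1)$ on each remaining line. It acts there by a sign, which is constant by continuity, and (C2) follows.

If $r\le d_\iota-2$, let $h$ rotate $(s_{r+1},s_{r+2})$ through the angle $s_{r+1}^2+s_{r+2}^2$ and fix all other coordinates. These two variables are standard Gaussian and independent of the rest in every environment. So $h$ preserves every $\mathbb P_u$. The competitor $\hat g=g\circ h^{-1}$ has the true latent parameters and is aligned, but it violates (C2). ∎

### F.2 Proof of Corollary 1

By (A3), $\dim E_{[d_\nu]}=d_\nu+r$.

(1) If $S^*\ne[d_\nu]$, then (2) gives $d_\nu+r\ge d-m+1$. So $m\ge d_\iota-r+1\ge2$, and (C1) fails by Theorem 1. If $S^*=[d_\nu]$, then (C1) holds, and $\delta([d_\nu])\ge\delta(\emptyset)=0$ gives $K\ge d_\nu+r$.

(2) Let $D$ be the set of nodes perturbed at least twice, and let $S\subseteq[d_\nu]$. The space $E_{[d_\nu]}$ is spanned by $E_S$, the $y_i$ with $i\notin S$, and the forms $[\lambda_{\nu\iota}(0)s]_i$ with $i\in D\setminus S$. Hence

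$$\dim E_{[d_\nu]}-\dim E_S\le K([d_\nu]\setminus S).$$

So $[d_\nu]$ maximizes $\delta$, and Theorem 1 applies.

(3) We have $\dim E_S\ge|S|=K(S)$. So $\delta(S^*)=0$, $m=1$, and $U$ is spanned by the $\epsilon_i$ with $i\in S^*$. Up to an affine change, $\Phi$ consists of these $\epsilon_i$ and, for the other nodes, of $Q_u=f_u(2\epsilon_{\tau(u)}+f_u)$.

Suppose there were a closed level curve. Choose $O$ as in Step 3 of App. E, small enough that $\Phi$ is a submersion on it. Every nearby level set then meets $O$ in a nonempty compact one-dimensional manifold. So there is a closed level curve on which these $Q_u$, and hence these $f_u$, are all nonzero.

On that curve, $\partial\Phi/\partial\epsilon$ is triangular with nonzero diagonal. Thus $s$ has no critical point on the curve, which contradicts compactness. ∎

### F.3 Proof of Proposition 1

The rotation in Step 3 of App. F.1 uses only $r\le d_\iota-2$. It keeps all latent parameters, so it keeps (ii) and (iv). This proves the claim about (C2).

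For (C1), fix a small $\theta\ne0$. Let $\hat y_1$ be $y_1+\theta y_2$ minus the linear part of its regression on $s$ in environment $u_1$. Let $\hat y_2$ be $y_2$ minus the linear part of its regression on $(s,\hat y_1)$ in environment $u_2$. Keep all other coordinates. This defines an invertible linear map $\hat z=M_\theta z$, continuous in $\theta$, and (iv) gives $M_0=I$. Put $\hat g=g\circ M_\theta^{-1}$.

Successive regression writes the Gaussian law of $\hat z$ in each environment in the form (1), with parameters continuous in $\theta$. So (ii) persists for small $\theta$. Hypothesis (iv) holds at nodes 1 and 2 by construction. It holds at later nodes because the span of their predecessors is unchanged. The competitor is aligned, since $\hat s=s$. But $\hat y_1$ involves both $y_1$ and $y_2$, so (C1) fails. ∎
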